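# Only Quadratic Losses Admit Polylogarithmic Quantum Training of Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the quantum complexity of training an $L_2$-regularized linear classifier on sparse, well-conditioned data, when the output is only a single prediction or a quantum state encoding the weights. For the least-squares loss, quantum linear algebra produces a prediction in time polylogarithmic in the number of samples, $m$, and the number of features. It has been open whether this extends to the logistic loss, the hinge loss, or other convex losses. We prove that it extends to none of them. For every non-quadratic convex margin loss and every $\delta>0$, a quantum algorithm needs $m^{1-\delta}$ queries to the labels. This holds even if the data matrix is known in advance and has $O(1)$ non-zero entries in each row and column, the condition number is $O(\log^2 m)$, and the test point has constant margin. For smooth non-quadratic losses, the worst-case complexity at sparsity $s$ and condition number $\kappa$ is $s^{\Theta(\sqrt\kappa)}$ for both quantum and classical algorithms.

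## 1 Introduction

Much of the interest in quantum machine learning comes from the prospect of fitting a model in time polylogarithmic in the size of the training set. The HHL algorithm [1] prepares the solution of a sparse, well-conditioned linear system as a quantum state in such time. It has led to quantum algorithms for least-squares fitting [2] and for the Least-Squares Support Vector Machine (LS-SVM) [3]. LS-SVM on sparse, well-conditioned data is also the classifier used in recent work on exponential quantum advantage for classical data [4].

Classifiers used in practice rarely minimize the least-squares loss. Logistic regression and the standard SVM have non-linear optimality conditions and are trained iteratively. Rebentrost et al. [5] gave a quantum gradient descent method for non-quadratic objectives, with cost polylogarithmic in the dimension but exponential in the number of steps. Kerenidis and Prakash [6] asked whether quantum linear system solvers can support general iterative optimization, with cost polynomial in the number of steps. They achieved this for affine gradients, and left open the non-linear updates needed for logistic regression and SVMs.

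There are reasons to hope for a positive answer. The objective is strongly convex, gradient descent on a smooth loss is a contraction, and each Newton step is a linear system. Standard lower bound arguments also face an obstacle. A well-conditioned model is insensitive to any single label, so its predictions cannot directly encode a search or parity problem.

### 1.1 Our Contribution

We answer the question in the negative for every convex margin loss that is not a quadratic polynomial. No smoothness is assumed. Theorem 3 shows that classifying one test point, or preparing the state of the weights to constant accuracy, takes $m^{1-\delta}$ quantum queries at constant sparsity and condition number $O(\log^2 m)$. With the same parameters, a least-squares prediction takes polylogarithmic time. Since $O(m)$ queries reveal the whole input, the theorem also excludes a Grover-type quadratic saving. To our knowledge, no superpolylogarithmic lower bound was known in this regime for any loss.

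For smooth losses, Theorem 4 determines the joint dependence on sparsity and condition number, up to a constant factor in the exponent. Corollary 5 shows that quantum gradient descent cannot have cost polynomial in the number of steps, even on a strongly convex objective. These are worst-case results, and they leave room for speedups on special families of data. Their constants depend on the loss and on $\delta$, and we do not estimate them.

The proof has two parts. We first hide a bit in the labels so that $m^{1-\delta}$ quantum queries reveal almost nothing about it. We then show that the minimizer of the regularized risk decodes the bit. The decoder uses a constant number of linear transforms and entrywise products. Every margin loss can perform the transforms, and every non-quadratic one can perform the products.

## 2 Background on Margin Losses and Regularized Linear Models

A training set consists of a matrix $X\in\mathbb R^{m\times p}$ with rows $x_i$, and labels $y\in\{-1,1\}^m$. A linear model $\beta\in\mathbb R^p$ assigns to a point $z$ the class $\operatorname{sign}(z^T\beta)$.

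A *margin loss* is a convex function $\ell:\mathbb R\to[0,\infty)$ such that $\ell(t)<\ell(0)$ for some $t>0$. We call it *quadratic* if it is a polynomial of degree at most two, and *smooth* if it has a Lipschitz derivative. The least-squares loss $(1-t)^2$ is quadratic. The logistic loss $\ln(1+e^{-t})$ and the squared hinge loss $\max(0,1-t)^2$ are smooth and non-quadratic. The hinge loss $\max(0,1-t)$ and the exponential loss $e^{-t}$ are non-quadratic and not smooth.

The trained model is
$$
\beta^*=\arg\min_\beta \hat L(\beta),\qquad \hat L(\beta)=\sum_{i=1}^m\ell(y_i\beta^Tx_i)+\|\beta\|_2^2. \tag{1}
$$
Any other regularization constant can be absorbed by rescaling $X$ and $\beta$. Let $s\ge2$ bound the number of non-zero entries in each row and column of $X$, and let $\kappa\ge1$ bound $\|X\|_{\rm op}^2$. For a smooth loss, $\hat L$ is $2$-strongly convex and its gradient is $O(\kappa)$-Lipschitz. We therefore refer to $\kappa$ as the condition number.

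In the *prediction problem with margin* $\varepsilon\in(0,1)$, we are given a unit vector $z$ and are promised that
$$
|z^T\beta^*|\ \ge\ \varepsilon\max\big\{\|\beta^*\|_2,\ \sqrt{m/\kappa}\big\}. \tag{2}
$$
The goal is to output $\operatorname{sign}(z^T\beta^*)$ with probability at least $2/3$. The first term in (2) keeps $z$ away from the decision boundary. The second excludes scores that are negligible on the scale of the label vector. In the *state preparation problem*, the goal is to output, under the same promise, a state within trace distance $\varepsilon$ of $|\beta^*\rangle=\sum_j\beta^*_j|j\rangle/\|\beta^*\|_2$.

## 3 Training Least-Squares Classifiers using Quantum Linear Algebra

### 3.1 Data Access Model

The labels are available through an oracle that returns $y_i$ on input $i$ and can be queried in superposition. Our upper bounds also use the standard oracles for the positions and values of the non-zero entries in each row and column of $X$. They assume that we can read entries of $z$ and prepare the state $|z\rangle$. For classical algorithms, state preparation is replaced by sampling an index $j$ with probability $z_j^2$.

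In our lower bounds, $X$ and $z$ are fixed and known, and only label queries are counted. The bounds thus apply to every way of storing or preprocessing $X$, including quantum memory data structures and block-encodings.

### 3.2 Complexity for Quadratic Losses

We record a consequence of known techniques as a point of comparison.

**Proposition 1.** *For a quadratic margin loss, the prediction problem can be solved in quantum time* $\mathrm{poly}(s,\kappa,1/\varepsilon,\log mp)$*, using* $O(\sqrt\kappa/\varepsilon)$ *label queries.*

*Proof.* Write $\ell(t)=a(t-t_0)^2+\mathrm{const}$ with $a,t_0>0$. Then
$$z^T\beta^*=t_0\,y^TX(X^TX+I/a)^{-1}z.$$
Let $\mu=1/(as^2\kappa)$ and $f(x)=\sqrt\mu\,x/(x^2+\mu)$. The matrix between $y^T$ and $z$ is $\sqrt a$ times the result of applying $f$ to the singular values of $X/(s\sqrt\kappa)$. The function
$$f(x)\Big(1-\Big(\frac{1-x^2}{1+\mu}\Big)^d\Big)$$
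is an odd polynomial of degree $2d-1$. On $[-1,1]$ it is bounded by $1/2$ and is within $(1+\mu)^{-d}$ of $f$.

The sparse oracles give a unitary that has $X/(s\sqrt\kappa)$ as a block. With $O(d)$ uses of it, singular value transformation [7] applies any odd real polynomial of degree $O(d)$ bounded by one on $[-1,1]$. Take $d=\mathrm{poly}(s,\kappa,1/\varepsilon)$. A Hadamard test with $O(\sqrt\kappa/\varepsilon)$ steps of amplitude estimation [8] then gives $z^T\beta^*$ to within $\frac\varepsilon2\sqrt{m/\kappa}$. ∎

## 4 Lower Bound for Complexity of Training with Non-Quadratic Losses

### 4.1 Hidden-Bit Classification Problems

Our hard labels encode one bit through repeated secret sharing. Each symbol is split into shares, and the shares are listed at random positions together with their addresses. Recovering a symbol then requires searching the list. Repeating this step makes every query of one search depend on further searches.

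Fix $\delta\in(0,1)$. Choose $\gamma\in(0,1/2)$, positive integers $K$ and $J$, and a power of two $k$, such that
$$
(1-2\gamma)\frac K{K+5}>1-\delta,\qquad 2^{-J}\le\gamma,\qquad \gamma k\ge2K+7. \tag{3}
$$
These are constants. For a large integer $n$, let
$$b=\lfloor n/(K+5)\rfloor,\qquad B=2^b,\qquad \Sigma=\mathbb F_2^{2b}.$$
Elements of $\Sigma$ are called *words*. Let $R$ be the power of two in $[b,2b)$, and let $W=(2kR)^JB$. We take $n$ large enough that $W^K\le B^{K+1}$, and hence $W\le B^2$.

An *array* is a real function on $\{0,1\}^n$. A function of fewer bits is regarded as an array that ignores the remaining coordinates. All lengths below are powers of two, so positions can be written as bit strings. The *table* of a string of words $w$ is the array $(l,\xi)\mapsto(-1)^{\xi\cdot w_l}$, where $l$ is a position and $\xi\in\Sigma$.

**Definition 2.** A *round* maps a string $w\in\Sigma^N$ to a random string of $2kRN$ words, in two steps.

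1. For each position $l$, independently choose *shares* $\sigma_{(l,1)},\dots,\sigma_{(l,k)}\in\Sigma$, uniformly subject to having sum $w_l$. The $M=kN$ indices of the shares are called *addresses*. They are written as the words supported on the first $\log_2M$ bits.
2. Draw $L=RM$ independent uniform addresses $\alpha_1,\dots,\alpha_L$, and output the pairs $(\alpha_j,\sigma_{\alpha_j})$.

The *block encoding* of a word starts from $B$ copies of the word and applies $J$ rounds. Its length is $W$.

To form the *hidden-bit string*, draw a uniform bit $c$ and start from the word $(c,0,\dots,0)$. Then, $K$ times in succession, replace every word by an independent block encoding of it. This process has $JK$ *stages*, each of which applies one round to all current blocks. The *label arrays* are:

- the constant array $1$;
- the table of the hidden-bit string;
- for each stage, an array $g(i,j)$ of uniform signs, indexed by a block $i$ and a pair $j$ in that block, and independent of each other and of all other choices.

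We state the main result here and defer the supporting lemmas to Section 5.

**Theorem 3.** *Let $\ell$ be a non-quadratic margin loss and let $\delta\in(0,1)$. There are constants $C,\varepsilon>0$ such that the following holds for all sufficiently large integers $n$ and all integers $1\le h\le n$. There are a matrix $X$ and a unit vector $z$ with parameters*
$$
2^n\le m,p\le Ch2^n,\qquad s\le C2^{n/h},\qquad \kappa=Ch^2, \tag{4}
$$
*for which every quantum algorithm for the prediction problem with margin $\varepsilon$ makes at least $2^{(1-\delta)n}$ label queries. The same bound holds for the state preparation problem.*

*Proof.* Lemma 15 provides $C\ge1$, a matrix $X$ satisfying (4), orthonormal vectors $z,z'$, and an assignment of one entry of a label array to each sample. With probability at least $9/10$, the resulting model satisfies
$$
\|\beta^*\|_2\le C2^{n/2},\qquad (-1)^cz^T\beta^*\ge2^{n/2}/C,\qquad z'^T\beta^*\ge2^{n/2}/C. \tag{5}
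$$
Set $\varepsilon=1/(2C^4)$. Since $\sqrt{m/\kappa}\le2^{n/2}$, (5) implies the promise (2). A prediction algorithm therefore finds $c$ with probability at least $\frac9{10}\cdot\frac23=\frac35$.

For state preparation, consider the observable $zz'^T+z'z^T$, which has norm one. Under (5), its expectation in $|\beta^*\rangle$ has sign $(-1)^c$ and magnitude at least $2/C^4$. An error of $\varepsilon$ in trace distance changes this by at most $1/C^4$. Thus $O(1)$ runs of a state preparation algorithm also find $c$ with probability at least $3/5$.

By Lemma 7, finding $c$ with this probability takes at least $\frac12B^{(1-2\gamma)K}$ queries. By (3), the ratio of this number to $2^{(1-\delta)n}$ tends to infinity. ∎

Taking $h=n$ and replacing $\delta$ by $\delta/2$ gives a lower bound of $m^{1-\delta}$ with $s=O(1)$ and $\kappa=O(\log^2m)$.

### 4.2 Comparison with Classical Training and with Gradient Descent

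For smooth losses, the trade-off in Theorem 3 is matched by a classical algorithm.

**Theorem 4.** *Let $\ell$ be a smooth non-quadratic margin loss, and fix a sufficiently small $\varepsilon>0$. For all sufficiently large $s$ and $\kappa$, the worst-case query complexity of the prediction problem, over all $m$ and $p$, is $s^{\Theta(\sqrt\kappa)}$. This holds for both quantum and classical algorithms.*

*Proof.* For the lower bound, apply Theorem 3 with $\delta=1/2$, $h=\lfloor\sqrt{\kappa/C}\rfloor$ and $n=h\lfloor\log_2(s/C)\rfloor$.

For the upper bound, $t$ steps of Nesterov's accelerated method [9] started at $\beta_0$ have objective gap $O(\kappa\|\beta_0-\beta^*\|_2^2/t^2)$. By strong convexity, $O(\sqrt\kappa)$ steps halve the distance to $\beta^*$. Starting at zero and restarting after each halving, we reach $\|\beta_T-\beta^*\|_2\le\frac\varepsilon4\|\beta^*\|_2$ after $T=O(\sqrt\kappa\log(2/\varepsilon))$ steps.

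A coordinate of an iterate depends on $O(s^2)$ input entries and $O(s^2)$ coordinates of the two preceding iterates. Hence one coordinate of $\beta_T$ can be computed recursively with $s^{O(T)}$ queries. If $j$ is drawn with probability $z_j^2$, then $\beta_{T,j}/z_j$ has mean $z^T\beta_T$ and second moment at most $\|\beta_T\|_2^2$. By Chebyshev's inequality and (2), the average of $O(1/\varepsilon^2)$ draws has the correct sign with probability at least $2/3$. ∎

**Corollary 5.** *Let $\ell$ be a smooth non-quadratic margin loss. Preparing the state of the $T$-th gradient descent iterate for (1) to a sufficiently small constant accuracy requires $2^{\Omega(\sqrt T)}$ queries in the worst case. For the restarted accelerated method it requires $2^{\Omega(T)}$ queries. Both bounds hold with $s=O(1)$ and $\log mp=O(T)$.*

*Proof.* Use Theorem 3 with $h=n$ and $\delta=1/2$. Start at zero, with step size the inverse of the $O(\kappa)$ smoothness bound. Gradient descent comes within $\frac\varepsilon2\|\beta^*\|_2$ of $\beta^*$ after $O(\kappa)=O(n^2)$ steps, and the accelerated method does so after $O(n)$ steps. Preparing the state of that iterate to within $\varepsilon/2$ solves the state preparation problem. ∎

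## 5 Complexity Analysis of Hidden-Bit Problems

### 5.1 Hardness of Recovering the Bit from the Labels

A function on $\Sigma^N$ has *degree* at most $D$ if it is a sum of functions that each depend on at most $D$ words. For $\zeta\in\Sigma^N$, let $|\zeta|$ be the number of its non-zero words. The character $\chi_\zeta(w)=\prod_l(-1)^{\zeta_l\cdot w_l}$ has degree at most $|\zeta|$. We write $\hat\Psi(\zeta)=\mathbb E_w[\Psi(w)\chi_\zeta(w)]$, with $w$ uniform.

The first lemma shows that averaging over a round nearly removes the high-degree part of a bounded function.

**Lemma 6.** *Let $\Phi$ be a function of the output of a round, with $|\Phi|\le1$ on all of $\Sigma^{2L}$ and degree at most $D$. Let $\Psi(w)$ be the expectation of $\Phi$ when the input is $w\in\Sigma^N$. If $|\zeta|=r\ge1$, then*
$$|\hat\Psi(\zeta)|\le\Big(\frac{D^2}{Nr}\Big)^{kr}.$$

*Proof.* When $w$ is uniform, the shares are independent and uniform. As a function of the shares, $\chi_\zeta(w)$ is a character that is non-trivial exactly on a set $S$ of $t=kr$ addresses.

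For $\tau\in[0,1]$, modify step 2 of the round as follows. Each address is drawn uniformly from $S$ with probability $\tau$, and otherwise uniformly from the complement of $S$. If the complement is empty, the second case outputs the fixed pair $(0,0)$. Let $f(\tau)$ be the expectation of $\chi_\zeta(w)\Phi$ in this experiment. Then $f(t/M)=\hat\Psi(\zeta)$ and $|f|\le1$ on $[0,1]$. Given the shares, the pairs are independent and their law is affine in $\tau$. Thus $f$ is a polynomial of degree at most $D$.

If some address in $S$ is never drawn, averaging over its share gives zero. Therefore $|f(\tau)|\le\binom Lt\tau^t$, so $f$ vanishes to order at least $t$ at zero.

V. Markov's inequality [10], rescaled to $[0,1]$, states that a polynomial of degree at most $D$ bounded by one on this interval satisfies
$$|f^{(t)}|\le\frac{(2D^2)^t}{1\cdot3\cdots(2t-1)}$$
there. Taylor's theorem at zero now gives
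$$|f(\tau)|\le\frac{(4D^2\tau)^t}{(2t)!}\le\Big(\frac{e^2D^2\tau}{t^2}\Big)^t .$$
At $\tau=t/M$ the base is $e^2D^2/(k^2Nr)$, and $k>e$. ∎

**Lemma 7.** *A quantum algorithm that makes fewer than $\frac12B^{(1-2\gamma)K}$ queries to the label arrays finds $c$ with probability at most $\frac12+o(1)$.*

*Proof.* Let $D=B^{1-2\gamma}$ and $\nu=2B^{4-\gamma k}$.

We first analyze one block. Put $D_j=B^{(1-\gamma)(1-2^{-j})}$. Then $D_0=1$, $D_J\ge D$, and $D_{j+1}^2=B^{1-\gamma}D_j$. Let $\Phi$ be a function of degree less than $D_{j+1}$ of the output of round $j+1$, and let $\Psi$ be its average. The input length of this round satisfies $B\le N\le B^2$. Lemma 6 gives
$$|\hat\Psi(\zeta)|\le B^{-\gamma kr}\|\Phi\|_\infty\qquad\text{whenever }|\zeta|=r\ge D_j.$$
There are at most $(N|\Sigma|)^r\le B^{4r}$ indices with $|\zeta|=r$. Deleting all these coefficients changes $\Psi$ by at most $\nu\|\Phi\|_\infty$ at every point, and leaves a function of degree less than $D_j$.

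Apply this for $j=J-1,\dots,0$. Each step increases the supremum norm by a factor of at most $1+\nu$, and the last step leaves a constant. Let $\mu_v$ be the law of the block encoding of a word $v$. For large $n$ we obtain
$$
|\mathbb E_{\mu_v}\Phi-\mathbb E_{\mu_0}\Phi|\le4J\nu\|\Phi\|_\infty\qquad\text{whenever }\deg\Phi<D. \tag{6}
$$

Next we make (6) exact. By the Hahn–Banach theorem, there is a signed measure $e_v$ with $\|e_v\|_1\le4J\nu$ that agrees with $\mu_v-\mu_0$ on all functions of degree less than $D$. In particular, $e_v$ has total mass zero. Define
$$\bar e=\sum_{v\in\Sigma}|e_v|,\qquad \tilde\mu_v=\frac{\mu_v-e_v+\bar e}{1+\|\bar e\|_1}.$$
Each $\tilde\mu_v$ is a probability measure, and its marginal on any set of fewer than $D$ positions does not depend on $v$. Moreover,
$$\|\tilde\mu_v-\mu_v\|_1\le3\|\bar e\|_1\le24JB^{6-\gamma k}.$$
The hidden-bit string uses at most $W^K\le B^{2K}$ block encodings. By (3), replacing $\mu_v$ with $\tilde\mu_v$ in all of them changes the law of the string, given $c$, by at most $24J/B=o(1)$ in total variation.

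After this replacement, any set of fewer than $D^K$ positions has a law that does not depend on the initial word. We show this by induction on $K$, the case $K=0$ being trivial. Each word of the top block is encoded $K-1$ further times, independently of the others. Fewer than $D$ of these words have $D^{K-1}$ or more descendants in the set, and their joint law does not depend on the initial word. For every other word of the top block, the law of its selected descendants does not depend on that word, by induction. This proves the claim.

Finally, the acceptance probability of a $T$-query quantum algorithm is a polynomial of degree at most $2T$ in the queried bits [11]. Every entry of the table depends on one word. After averaging over the independent signs $g$, the acceptance probability is a $[0,1]$-valued function of the hidden-bit string of degree at most $2T<D^K$. Its expectations for $c=0$ and $c=1$ therefore differ by $o(1)$. ∎

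### 5.2 Computing with Regularized Risk Minimization

We now describe which arrays can be read off a trained model. Let $\operatorname{av}(u)$ be the average of the entries of an array $u$. For arrays we use the normalized inner product $\langle u,v\rangle=\operatorname{av}(uv)$ and norm $\|u\|^2=\operatorname{av}(u^2)$. Products and scalar functions act entrywise.

Let $q=2^{\lceil n/h\rceil}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ never depend on $n$, $h$, or the random choices in Definition 2. A matrix is *local* if every row and column has $O(1)$ non-zero entries, each of magnitude $O(1)$. Permuting the coordinates of $\{0,1\}^n$ is a local operation on arrays, and so is fixing the values of $O(1)$ coordinates. A random array $v$ has *bounded sixth moment* if $\mathbb E\operatorname{av}(v^6)=O(1)$.

A *program* is a function of variable arrays $u=(u_i)$ of the form
$$
F(u)=\sum_e\operatorname{av}\ell\Big(y_e\sum_iM_{ei}u_i\Big)+\sum_i\lambda_i\|u_i\|^2. \tag{7}
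$$
Here each $y_e$ is a label array, and the matrices $M_{ei}$ and weights $\lambda_i>0$ are deterministic. We call the first sum the *loss part* of $F$. Sums and positive integer multiples of programs are programs.

Under the substitution $\beta_i=\sqrt{\lambda_i}\,u_i$, the function $2^nF$ becomes exactly the objective (1). Its data matrix is the block matrix $(M_{ei}/\sqrt{\lambda_i})$.

**Definition 8.** A program $F$ together with a deterministic linear *readout* $Pu=\sum_iP_iu_i$ is *admissible* if the following hold.

- (a) There are $O(h)$ variables and loss terms. Each term involves $O(1)$ variables, and each variable occurs in $O(1)$ terms.
- (b) Each $M_{ei}$ has $O(q)$ non-zero entries per row and column, and operator norm $O(\sqrt h)$. Each $\lambda_i$ is $\Omega(1/h)$.
- (c) The readout involves $O(1)$ variables. For these, $P_i$ is local and $\lambda_i\ge1$.
- (d) At some point $u^0$ with $Pu^0=0$, the value $F(u^0)$ exceeds the infimum of the loss part by $O(1)$.

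A random array $v$, defined for all large $n$, is *trainable* if the following holds for every $\eta>0$. For all large $n$ and all $1\le h\le n$, there are an admissible pair $F,P$ and a random variable $\mathcal E\ge0$ with $\mathbb E\mathcal E\le\eta$, such that
$$
\|Pu-v\|^2\le F(u)-\min F+\mathcal E\qquad\text{for all }u. \tag{8}
$$
The constants in (a)–(d) may depend on $\eta$.

Inequality (8) controls the readout at every near-minimizer of $F$. This lets us attach further computations without disturbing the earlier ones.

**Lemma 9.** *Label arrays are trainable. Sums of two trainable arrays, and images of trainable arrays under local matrices, are trainable. If for every $\eta>0$ some trainable $v'$ satisfies $\mathbb E\|v-v'\|^2\le\eta$ for all large $n$, then $v$ is trainable.*

*Proof.* Let $t_0$ minimize $\ell(t)+t^2$. The right derivative of a margin loss at zero is negative, so $t_0>0$. For a label array $y$, the program $\operatorname{av}\ell(yu)+\|u\|^2$ with readout $u$ is admissible, with $u^0=0$. Its minimizer is $t_0y$, and strong convexity gives (8) for $t_0y$ with $\mathcal E=0$.

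For a local matrix $S$, use the readout $SP$ and multiply $F$ by an integer constant that is at least $\|S\|_{\rm op}^2$. In particular, $y$ itself is trainable. For a sum, place the two programs on disjoint variables, add them, and double the result. For the last claim, double the program for $v'$. Both cases follow from $\|a+a'\|^2\le2\|a\|^2+2\|a'\|^2$. All these operations preserve admissibility. ∎

**Lemma 10.** *Let $F,P,\mathcal E$ satisfy (8) for $v$. Let $G(a,u')$ be a function of an array $a$ and of new variables $u'$, one of which is denoted by $u_{\rm out}$. Suppose that for a positive integer $C$, an array $v'$, and numbers $G_0,\mathcal E'$, we have for all $a$ and $u'$*
$$
\min_{u'}G(a,u')\le G_0+C\|a-v\|^2+\mathcal E', \tag{9}
$$
$$
G(a,u')\ge G_0-C\|a-v\|^2-\mathcal E'+\|u_{\rm out}-v'\|^2. \tag{10}
$$
*Then $F'(u,u')=CF(u)+G(Pu,u')$ satisfies*
$$\|u_{\rm out}-v'\|^2\le F'(u,u')-\min F'+2C\mathcal E+2\mathcal E'.$$

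*Proof.* At the minimizer of $F$ we have $\|Pu-v\|^2\le\mathcal E$. Hence (9) gives
$$\min F'\le C\min F+G_0+C\mathcal E+\mathcal E'.$$
By (8) and (10),
$$F'(u,u')\ge C\min F-C\mathcal E+G_0-\mathcal E'+\|u_{\rm out}-v'\|^2.$$
Subtracting gives the claim. ∎

We use Lemma 10 twice. Each time there is a parameter $\theta\in(0,1)$ such that $C$ depends only on $\theta$, and $\mathbb E\mathcal E'$ is at most a fixed multiple of $\theta$. We first choose $\theta$ to make $\mathbb E\mathcal E'$ small, and then choose the program for $v$ to make $C\,\mathbb E\mathcal E$ small. If $F'$ is admissible with readout $u_{\rm out}$, it follows that $v'$ is trainable.

The next lemma is the only place where the loss must be non-quadratic.

**Lemma 11.** *Let $\ell$ be non-quadratic. The product of two trainable arrays with bounded sixth moments is trainable.*

*Proof.* Let $\rho(t)$ be the minimizer of $o\mapsto\ell(t+o)+o^2$, and let $\bar\ell(t)$ be the minimum value. Thus $\bar\ell$ is a Moreau envelope of $\ell$, and $t+\rho(t)$ is the associated proximal map. Standard facts [12] are that $\rho$ is $1$-Lipschitz, $\bar\ell'=-2\rho$, and $-2\rho(t)\in\partial\ell(t+\rho(t))$.

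The proximal map is onto $\mathbb R$, because $\ell$ has a subgradient everywhere. If $\rho$ were affine, $\ell$ would have an affine selection of subgradients and would be quadratic. So $\rho$ is not affine.

Let $v$ be trainable with bounded sixth moment. We first show that $\rho(v)$ is trainable. Take $G(a,o)=2\operatorname{av}\ell(a+o)+2\|o\|^2$, with output $o$. Its minimum over $o$ is $2\operatorname{av}\bar\ell(a)$. Strong convexity gives
$$G(a,o)-2\operatorname{av}\bar\ell(a)\ \ge\ 2\|o-\rho(a)\|^2\ \ge\ \|o-\rho(v)\|^2-2\|a-v\|^2 .$$
Since $\bar\ell'=-2\rho$ is $2$-Lipschitz,
$$|\operatorname{av}\bar\ell(a)-\operatorname{av}\bar\ell(v)|\le2\|\rho(v)\|\,\|a-v\|+\|a-v\|^2\le\theta\|\rho(v)\|^2+(1+1/\theta)\|a-v\|^2 .$$
Thus (9) and (10) hold with $v'=\rho(v)$, $G_0=2\operatorname{av}\bar\ell(v)$, $\mathcal E'=2\theta\|\rho(v)\|^2$ and $C=\lceil4+2/\theta\rceil$. The new program satisfies (a)–(c), and (d) follows by extending $u^0$ with $o=0$. Hence $\rho(v)$ is trainable. By Lemma 9 and the same argument, so is $f(v)$ for every $f$ in the linear span $\mathcal S$ of the functions $t\mapsto\rho(d_1t+d_0)$, with $d_0,d_1\in\mathbb R$.

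Consider the space of continuous functions $f$ with $f(t)/(1+|t|^3)\to0$ at infinity, normed by $\sup_t|f(t)|/(1+|t|^3)$. We claim that $\mathcal S$ is dense in this space. Otherwise, the Hahn–Banach and Riesz theorems give a non-zero finite signed measure that annihilates $\mathcal S$.

Since $\rho$ is Lipschitz and not affine, some difference $\psi(t)=\rho(t+d)-\rho(t)$ is bounded and non-constant. Hornik [13, Theorem 5] proved that for a bounded non-constant $\psi$, no non-zero finite signed measure annihilates all the functions $\psi(d_1t+d_0)$. These functions lie in $\mathcal S$, which proves the claim.

For every $\eta>0$, some $f\in\mathcal S$ therefore satisfies $|t^2-f(t)|\le\eta(1+|t|^3)$ for all $t$. Then
$$\mathbb E\|v^2-f(v)\|^2\le2\eta^2\big(1+\mathbb E\operatorname{av}(v^6)\big),$$
so $v^2$ is trainable by Lemma 9. Products follow from $4vv'=(v+v')^2-(v-v')^2$. ∎

To apply a dense linear map, we pass an array through a chain of sparse ones. The next lemma shows how three samples enforce one link of the chain. It applies even if $\ell$ is linear near zero, as the hinge loss is.

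**Lemma 12.** *For every margin loss there are $t_1,c_1,\tau_0,C_0>0$ such that the function*
$$\phi(t,o)=\ell(o+t)+\ell(o-t)+\ell(-c_1o)$$
*satisfies, with $\phi_0=\phi(0,t_1)$,*
$$
\phi(t,o)\ge\phi_0+2\tau t-C_0\tau^2\qquad\text{for all }t,o\in\mathbb R\text{ and }|\tau|\le\tau_0. \tag{11}
$$

*Proof.* There is $T>0$ such that $\ell(T)<\ell(0)$ and $\ell$ is not affine on $[0,T]$. Indeed, if $\ell$ starts with an affine piece, that piece has negative slope and must end because $\ell\ge0$. We can then take $T$ just past its end.

Let $a_0=(\ell(0)-\ell(T))/T>0$. For a sufficiently small $\mu\in(0,a_0/T)$, the function
$$\ell(t)-\ell(0)+a_0t+\mu t(T-t)$$
vanishes at $0$ and $T$ and is negative somewhere between them. Let $t_1\in(0,T)$ minimize it on $[0,T]$. Put $a_1=a_0+\mu(T-2t_1)>0$ and $x_0=\min(t_1,T-t_1)$.

Minimality gives $\ell(t_1+x)-\ell(t_1)+a_1x\ge\mu x^2$ for $|x|\le x_0$. By convexity, the left side is at least $\mu x_0|x|$ for $|x|>x_0$. With $\tau_0=\mu x_0$ we obtain
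$$
\ell(t_1+x)\ge\ell(t_1)+(\tau-a_1)x-\frac{\tau^2}{4\mu}\qquad\text{for all }x\text{ and }|\tau|\le\tau_0. \tag{12}
$$

Convexity also gives $\ell(-t)\ge\ell(0)+a_0t$ for $t\ge0$. Hence $d\mapsto\ell(-dt_1)-2a_1t_1\ln d$ attains its minimum over $d>0$ at some $c_1$. The optimality condition is $-2a_1/c_1\in\partial\ell(-c_1t_1)$, so
$$
\ell(-c_1o)\ge\ell(-c_1t_1)+2a_1(o-t_1). \tag{13}
$$
Apply (12) to $x=o-t_1+t$ with $\tau$, and to $x=o-t_1-t$ with $-\tau$. Adding both inequalities to (13) gives (11) with $C_0=1/(2\mu)$. ∎

**Lemma 13.** *Let $A=A_h\cdots A_1$, where each $A_i$ is deterministic, has operator norm at most one, and has at most $q$ non-zero entries per row and column. Let $v$ be trainable. Suppose that $v$ and the arrays*
$$f_i=A_{i+1}^T\cdots A_h^TAv,\qquad1\le i\le h,$$
*have sixth moments bounded uniformly in $i$. Then $Av$ is trainable.*

*Proof.* Let $\Lambda=\sqrt{h/\theta}$. Introduce variable arrays $a_1,\dots,a_h$ and $o_1,\dots,o_h$, with output $a_h$. Write $a_0=a$ and $r_i=a_i-A_ia_{i-1}$, and define
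$$
G=\|a_h\|^2+\frac\theta h\sum_{i=1}^h\big(\|a_i\|^2+\|o_i\|^2\big)+\sum_{i=1}^h\operatorname{av}\phi(\Lambda r_i,o_i).
$$
The program $F'$ of Lemma 10 satisfies (a)–(c). By (11) with $\tau=0$, the loss part of $G$ is at least $h\phi_0$. When all $a_i$ vanish and all entries of the $o_i$ equal $t_1$, we have $G=h\phi_0+\theta t_1^2$. This gives (d).

Put $v'=Av$, $G_0=h\phi_0+\|v'\|^2$ and $\Delta=\|a-v\|$. Choosing $r_i=0$ and $o_i=t_1$ gives
$$
\min G\le h\phi_0+\|Aa\|^2+\theta(\|a\|^2+t_1^2)\le G_0+(3+1/\theta)\Delta^2+\theta(3\|v\|^2+t_1^2). \tag{14}
$$

For the lower bound, the sum $\sum_i\langle f_i,r_i\rangle$ telescopes to $\langle v',a_h-Aa\rangle$. Therefore
$$
\|a_h\|^2=\|a_h-v'\|^2+\|v'\|^2+2\langle v',A(a-v)\rangle+2\sum_i\langle f_i,r_i\rangle .
$$
The third term is at least $-\theta\|v\|^2-\Delta^2/\theta$. Split $f_i=f_i'+f_i''$, where $f_i'$ keeps the entries of magnitude at most $\tau_0\Lambda$. Applying (11) entrywise with $\tau=-f_i'/\Lambda$, and using $\|f_i'\|\le\|v\|$, gives
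$$\operatorname{av}\phi(\Lambda r_i,o_i)+2\langle f_i',r_i\rangle\ge\phi_0-\frac{C_0\theta}h\|v\|^2 .$$
For the large entries we use $\|r_i\|\le\|a_i\|+\|a_{i-1}\|$, which gives
$$2\langle f_i'',r_i\rangle\ge-\frac\theta{2h}\big(\|a_i\|^2+\|a_{i-1}\|^2\big)-\frac{4h}\theta\|f_i''\|^2 .$$
After summing over $i$, the regularizer in $G$ absorbs the terms in $a_1,\dots,a_h$. The remaining term satisfies $\frac\theta{2h}\|a_0\|^2\le\theta\|v\|^2+\Delta^2$. Altogether,
$$
G\ge G_0+\|a_h-v'\|^2-(1+1/\theta)\Delta^2-(2+C_0)\theta\|v\|^2-\frac{4h}\theta\sum_i\|f_i''\|^2. \tag{15}
$$

By (14) and (15), conditions (9) and (10) hold with $C=\lceil3+1/\theta\rceil$ and
$$\mathcal E'=(3+C_0)\theta\|v\|^2+\theta t_1^2+\frac{4h}\theta\sum_i\|f_i''\|^2 .$$
Finally,
$$\mathbb E\|f_i''\|^2\le\frac{\mathbb E\operatorname{av}(f_i^6)}{(\tau_0\Lambda)^4}=\frac{\theta^2}{\tau_0^4h^2}\,\mathbb E\operatorname{av}(f_i^6).$$
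Hence $\mathbb E\mathcal E'$ is at most a fixed multiple of $\theta$. ∎

### 5.3 Recovering the Bit from the Trained Model

We now combine these operations into a decoder.

**Lemma 14.** *For a non-quadratic margin loss, the constant array with value $(-1)^c$ is trainable.*

*Proof.* The table of the hidden-bit string is a label array, so it is trainable. We show that if the table of the output of a stage is trainable, then so is the table of its input.

Let $\alpha_{ij}$ be the $j$-th address drawn in block $i$, and let $\sigma_{i,\alpha}$ be the share of that block at address $\alpha$. One coordinate of the output table selects the first or second word of a pair. Fixing this coordinate and permuting the others gives the trainable arrays
$$(-1)^{\xi\cdot\alpha_{ij}}\qquad\text{and}\qquad(-1)^{\zeta\cdot\sigma_{i,\alpha_{ij}}}.$$
Here $\xi$ ranges over the $M$ addresses, $\zeta$ ranges over $\Sigma$, and the two occupy disjoint coordinates. At most $\log_2W^K+4b\le n$ coordinates are in use. With the signs $g$ of this stage, Lemma 11 shows that
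$$v_0=g(i,j)(-1)^{\xi\cdot\alpha_{ij}}\qquad\text{and}\qquad v_1=v_0\,(-1)^{\zeta\cdot\sigma_{i,\alpha_{ij}}}$$
are trainable.

Apply the orthogonal Walsh–Hadamard transform in the coordinates $(j,\xi)$, and call the transformed coordinates $(\omega,\alpha)$. The results are
$$
T_0=\frac1{\sqrt R}\sum_{j:\ \alpha_{ij}=\alpha}g(i,j)(-1)^{\omega\cdot j},\qquad T_1=T_0\,(-1)^{\zeta\cdot\sigma_{i,\alpha}} .
$$
To use Lemma 13, list the coordinates of $j$ before those of $\xi$. Cut this list into $h$ consecutive groups, possibly empty, of at most $\lceil n/h\rceil$ coordinates. The transform on one group is orthogonal and has at most $q$ non-zero entries per row and column. By orthogonality, the arrays whose moments must be bounded are the partial transforms of $v_0$ and $v_1$.

Every entry of a partial transform has the form $\sum_jd_jg(i,j)$, with coefficients $d_j$ independent of $g$. While only coordinates of $j$ have been transformed, $\sum_jd_j^2=1$. After all of $j$ and $t$ coordinates of $\xi$ have been transformed, $d_j=\pm\sqrt{2^t/L}$ if $\alpha_{ij}$ has a specified $t$-bit prefix, and $d_j=0$ otherwise. In that case $\sum_jd_j^2=Z/\mathbb EZ$, where $Z$ is binomial with mean $L2^{-t}\ge1$.

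Such a variable satisfies $\mathbb E(Z/\mathbb EZ)^6=O(1)$. By Khintchine's inequality, all entries of all partial transforms have twelfth moment $O(1)$. Thus $T_0$ and $T_1$ are trainable. By Lemma 11 so is $T_0T_1$, and this product has bounded sixth moment.

Next, average $T_0T_1$ over $\omega$. This operation is a product of $h$ commuting orthogonal projections, each averaging over at most $\lceil n/h\rceil$ coordinates. All the arrays $f_i$ in Lemma 13 equal the final average, whose sixth moment is bounded by Jensen's inequality. The average is therefore trainable. By Parseval's identity it equals
$$\frac{\#\{j:\alpha_{ij}=\alpha\}}R\,(-1)^{\zeta\cdot\sigma_{i,\alpha}} .$$
The count has mean $R$ and variance at most $R$. So the expected squared distance from this array to the table of the shares is at most $1/R$, which tends to zero. By Lemma 9, the table of the shares is trainable.

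Finally, fix the $\log_2k$ coordinates that select a share, in each of the $k$ possible ways, and multiply the resulting arrays. Shares sum to the input word, so the product is the table of the input of the stage.

The table of $B$ copies of each word ignores the copy index, so it is already the table of the string before copying. After $JK=O(1)$ stages we reach the table of the initial word, which is $(-1)^{\xi_1c}$. Fixing $\xi_1=1$ completes the proof. ∎

**Lemma 15.** *For a non-quadratic margin loss, there is $C\ge1$ such that the following holds for all large $n$ and all $1\le h\le n$. There are a matrix $X$ satisfying (4), orthonormal vectors $z,z'$, and an assignment of label array entries to samples, such that (5) holds with probability at least $9/10$.*

*Proof.* Take the program and readout of Lemma 14 with $\eta=1/40$. Add the program $\operatorname{av}\ell(u_+)+\|u_+\|^2$ on a new variable $u_+$. This preserves admissibility and (8). Let $X$ be the data matrix of the sum, and let $u^*$ be its minimizer.

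By (a), $X$ has $O(h)$ block rows and block columns, with $O(1)$ non-zero blocks in each. By (b), every block has operator norm $O(h)$ and $O(q)$ non-zero entries per row and column. Hence $\|X\|_{\rm op}=O(h)$, and (4) holds for a large enough $C$.

By (d), the regularizer at $u^*$ is $O(1)$. This means that $\|\beta^*\|_2=O(2^{n/2})$.

By Markov's inequality, $\mathcal E\le1/4$ with probability at least $9/10$. In that event, (8) gives $(-1)^c\operatorname{av}(Pu^*)\ge1/2$. Write the linear functional $\operatorname{av}(Pu)$ as $\tilde z^T\beta$. The vector $\tilde z$ is deterministic and non-zero, and (c) gives $\|\tilde z\|_2=O(2^{-n/2})$. So $z=\tilde z/\|\tilde z\|_2$ satisfies $(-1)^cz^T\beta^*=\Omega(2^{n/2})$ in the same event.

Let $z'$ be the uniform unit vector on the $2^n$ features of $u_+$. Its support is disjoint from that of $z$. Every entry of $u_+^*$ equals the constant $t_0>0$ of Lemma 9, so $z'^T\beta^*=t_02^{n/2}$. ∎

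Lemmas 7 and 15 are the two facts used in the proof of Theorem 3.

## 6 Related Work

The closest algorithmic results are the quantum gradient methods of Rebentrost et al. [5] and of Kerenidis and Prakash [6]. Among objectives of the form (1), Theorem 3 shows that the restriction to affine gradients in [6] cannot be relaxed for any loss, unless further assumptions are placed on the data.

Sublinear algorithms are known for SVMs and logistic regression, both classical [14] and quantum [15, 16]. Their guarantees are additive errors in the average objective or in the training margin, and their costs depend polynomially on the inverse error and on norm or regularization parameters. At the accuracy needed for (2), these factors can be polynomial in $m$ even when $\kappa$ is small. They therefore do not conflict with our bound.

Earlier quantum lower bounds for linear models address different tasks. Li, Chakrabarti and Wu [15] prove an $\Omega(\sqrt m+\sqrt p)$ bound for finding an approximate maximum-margin classifier. Chen and de Wolf [17] prove bounds for Lasso and Ridge when the weights must be output classically. Their bounds hold for the quadratic loss, so they do not separate it from other losses. Garg et al. [18] rule out a quantum speedup over gradient descent for non-smooth black-box objectives. There a full gradient costs one query, which leaves open an exponential speedup in the size of the data.

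For non-linear differential equations, Liu et al. [19] give an efficient quantum algorithm when the non-linearity is weak relative to the dissipation. This approach has been applied to training under related assumptions [20]. The lower bound in [19] uses dynamics that drive nearby states apart. Corollary 5 applies to iterations that contract Euclidean distances at every step.

Several ingredients of our proof have earlier sources. Raising approximate degree to nearly linear by repeatedly re-encoding the input as a list is due to Bun and Thaler [21], and was developed further by Bun, Kothari and Thaler [22] and by Sherstov [23]. Mixing additive shares goes back to Ishai et al. [24]. Zhandry [25] combined vanishing derivatives in a mixing parameter with Markov's polynomial inequality, as we do in Lemma 6. The duality between polynomial approximation and exact indistinguishability, used in Lemma 7, was studied by Bogdanov et al. [26].

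The chain in Lemma 13 is related to the encoding of a circuit as a linear system in [1], and Lemma 11 rests on universal approximation [13]. The new steps are a nearly linearly hard encoding whose decoder needs only constantly many transforms and products, and the realization of that decoder by a single well-conditioned convex objective with an arbitrary non-quadratic loss.

## References

[1] A. W. Harrow, A. Hassidim, S. Lloyd. Quantum algorithm for linear systems of equations. *Phys. Rev. Lett.* 103, 150502, 2009.

[2] N. Wiebe, D. Braun, S. Lloyd. Quantum algorithm for data fitting. *Phys. Rev. Lett.* 109, 050505, 2012.

[3] P. Rebentrost, M. Mohseni, S. Lloyd. Quantum support vector machine for big data classification. *Phys. Rev. Lett.* 113, 130503, 2014.

[4] H. Zhao, A. Zlokapa, H. Neven, R. Babbush, J. Preskill, J. R. McClean, H.-Y. Huang. Exponential quantum advantage in processing massive classical data. arXiv:2604.07639, 2026.

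[5] P. Rebentrost, M. Schuld, L. Wossnig, F. Petruccione, S. Lloyd. Quantum gradient descent and Newton's method for constrained polynomial optimization. *New J. Phys.* 21, 073023, 2019.

[6] I. Kerenidis, A. Prakash. Quantum gradient descent for linear systems and least squares. *Phys. Rev. A* 101, 022316, 2020. See Section 1 of arXiv:1704.04992.

[7] A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. *STOC*, 2019.

[8] G. Brassard, P. Høyer, M. Mosca, A. Tapp. Quantum amplitude amplification and estimation. *Contemp. Math.* 305, 2002.

[9] Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.* 27, 1983.

[10] T. J. Rivlin. *Chebyshev Polynomials*, 2nd ed. Wiley, 1990.

[11] R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf. Quantum lower bounds by polynomials. *J. ACM* 48(4), 2001.

[12] H. H. Bauschke, P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2011.

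[13] K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks* 4(2), 1991.

[14] S. Shalev-Shwartz, Y. Singer, N. Srebro, A. Cotter. Pegasos: primal estimated sub-gradient solver for SVM. *Math. Program.* 127, 2011.

[15] T. Li, S. Chakrabarti, X. Wu. Sublinear quantum algorithms for training linear and kernel-based classifiers. *ICML*, 2019.

[16] D. Lim, Y. Qiu, P. Rebentrost, Q. Wang. Quantum algorithm for sparse online learning with truncated gradient descent. arXiv:2411.03925, 2024.

[17] Y. Chen, R. de Wolf. Quantum algorithms and lower bounds for linear regression with norm constraints. *ICALP*, 2023.

[18] A. Garg, R. Kothari, P. Netrapalli, S. Sherif. No quantum speedup over gradient descent for non-smooth convex optimization. *ITCS*, 2021.

[19] J.-P. Liu, H. Ø. Kolden, H. K. Krovi, N. F. Loureiro, K. Trivisa, A. M. Childs. Efficient quantum algorithm for dissipative nonlinear differential equations. *PNAS* 118(35), 2021.

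[20] J. Liu et al. Towards provably efficient quantum algorithms for large-scale machine-learning models. *Nat. Commun.* 15, 434, 2024.

[21] M. Bun, J. Thaler. A nearly optimal lower bound on the approximate degree of AC⁰. *FOCS*, 2017.

[22] M. Bun, R. Kothari, J. Thaler. The polynomial method strikes back: tight quantum query bounds via dual polynomials. *STOC*, 2018.

[23] A. A. Sherstov. The approximate degree of DNF and CNF formulas. *STOC*, 2022.

[24] Y. Ishai, E. Kushilevitz, R. Ostrovsky, A. Sahai. Cryptography from anonymity. *FOCS*, 2006.

[25] M. Zhandry. Secure identity-based encryption in the quantum random oracle model. *CRYPTO*, 2012.

[26] A. Bogdanov, Y. Ishai, E. Viola, C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.
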